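\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\TFG}{G^+_{V,B}}
\newcommand{\M}[1]{\boldsymbol{#1}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\outSpace}{\mathcal{Y}}

\begin{document}

\title{A Short Proof that Natural Two-Frames Systems\\ Are Linear Observed Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barrau and Bonnabel showed that every natural two-frames system is a linear observed system on the two-frames group, which makes invariant filtering available for a large class of navigation problems. In this paper we give a short proof of their discrete-time theorem under its original hypotheses. We read the two vector components of the group law as two rules that a function of the state may obey, one for each frame. A single multiplication turns one rule into the other. The natural equations then obey the rules by inspection, and the rules yield both the action on the outputs and the group affine property. The proof needs no matrix embedding, no automorphism and no factorization of the dynamics. It applies to any group of frame changes acting linearly, and the system matrices may be singular.
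\end{abstract}

\section{Introduction}

Kalman filtering owes much of its theory to one feature of linear systems: the estimation error satisfies an equation of its own, in which the trajectory does not appear. In navigation the state includes an orientation, and this feature is usually lost.

Observers built on symmetries \cite{mahony,bmr} showed how much is gained by measuring errors with a group law. The theory of the invariant extended Kalman filter \cite{iekf,losg} then singled out a class of systems whose error behaves as in the linear case. These are the \emph{linear observed systems on groups}, which have group affine dynamics and outputs given by a group action. In \cite{bb}, Barrau and Bonnabel introduced the two-frames group (TFG) and proved that it puts all \emph{natural two-frames systems} in this class \cite[Thm.~6]{bb}. Their theorem covers unbiased inertial navigation, mapping with moving features, and planar navigation with an unknown lever arm.

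We know of two earlier routes to this result. The original proof consists of three separate arguments. For the outputs, both sides of the action identity are expanded and compared. For the vector dynamics $f$, the auxiliary map $f(\cdot)\bullet f(\Id)^{-1}$ is computed and shown to be a homomorphism, by expanding both sides for each of its two vector components. The frame dynamics is factored into a mixed-invariant map and a vector dynamics, and the pieces are put together by composition.

The second route is that of Liu and Shen \cite{liushen}, who classify systems on the more general multi-frame groups. They move the body vectors to the fixed frame and embed the TFG in a matrix group. They describe its automorphisms as conjugations in a larger matrix group, following van Goor, Hamel and Mahony \cite{vangoor}, and recover the natural equations by identifying blocks and returning to the original variables. This is done in continuous time, for $SO(d)$ acting on copies of $\mathbb R^d$. The theorem of \cite{bb} also allows other groups, other representations, and non-invertible dynamics.

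Natural equations are written according to an everyday convention: \emph{two vectors are added only after they have been brought to the same frame}. We show that this convention can serve as the proof. We give a precise meaning to a function of the state being of ``fixed type'' or of ``body type'', and observe that the change of frame exchanges the two types. After this one-line observation, the system equations are only read, and are never expanded at a product of states. Vector and frame dynamics are handled in one step, and the same lemma serves for the outputs. The theorem itself belongs to \cite{bb}, and the underlying algebra is the classical one of crossed homomorphisms (Rem.~\ref{rem:credit}). Our contribution is the proof.

Section~\ref{sec:systems} recalls natural two-frames systems (Def.~\ref{def:system}). Section~\ref{sec:group} contains the whole proof: the two types (Def.~\ref{def:types}, Lem.~\ref{lem:types}), the outputs (Thm.~\ref{thm:output}), the dynamics (Thm.~\ref{thm:dynamics}) and the full system (Thm.~\ref{thm:main}). Section~\ref{sec:observers} derives the known consequences for observers (Thm.~\ref{thm:error}), and Section~\ref{sec:applications} illustrates the method.

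\section{Two-frames systems}\label{sec:systems}

This section recalls the setting of \cite{bb}.

\subsection{The state space}

\begin{dfn}[Two-frames state]
Let $G$ be a group acting linearly on two vector spaces $V$ and $B$. A state is a triple $\chi=(R,x,X)\in G\times V\times B$.
\end{dfn}

One thinks of $R$ as the change from body to fixed coordinates. The variable $x$ gathers fixed-frame vectors such as a position, and $X$ gathers body-frame vectors such as a lever arm. Measurements lie in a third vector space $\outSpace$ on which $G$ acts linearly. In \cite{bb}, $G$ is a Lie group and the spaces are finite-dimensional. We need this only in Rem.~\ref{rem:log}.

\medskip
\underline{Notation}: Every linear action of $G$ is written $(R,v)\mapsto Rv$. Bold letters denote linear maps. Such a map $\M H$ \emph{commutes with $G$} if $\M H(Rv)=R(\M Hv)$ for all $R$ and $v$. The identity element of any group is written $\Id$.

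\subsection{Natural dynamics and natural outputs}

\begin{dfn}[Natural two-frames system \cite{bb}]\label{def:system}
A natural two-frames system evolves as $\chi_n=\phi_n(\chi_{n-1})$, where each $\phi_n$ has the form
\begin{equation}\label{eq:dynamics}
\boxed{\phi\begin{pmatrix}R\\x\\X\end{pmatrix}=
\begin{pmatrix}
OR\,\Omega\\
[\M Fx+d]+R\,[\M CX+U]\\
[\M\Phi X+D]+R^{-1}[\M\Gamma x+u]
\end{pmatrix}.}
\end{equation}
It is observed through a fixed-frame output $y_n=h^{\mathrm f}_n(\chi_n)$ or a body-frame output $Y_n=h^{\mathrm b}_n(\chi_n)$, of the form
\begin{equation}\label{eq:outputs}
\boxed{h^{\mathrm f}(\chi)=\M H^xx+R\,[\M H^XX+b],\qquad
h^{\mathrm b}(\chi)=R^{-1}[b-\M H^xx]-\M H^XX.}
\end{equation}
Here $O,\Omega\in G$, $\;d,U\in V$, $\;D,u\in B$ and $b\in\outSpace$. All the data may depend on $n$, and they satisfy:
\begin{description}
\item[(H1)] The linear maps $\M F:V\to V$, $\M C:B\to V$, $\M\Phi:B\to B$, $\M\Gamma:V\to B$, $\M H^x:V\to\outSpace$ and $\M H^X:B\to\outSpace$ commute with $G$.
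\item[(H2)] The maps $x\mapsto Ox$ on $V$ and $X\mapsto\Omega X$ on $B$ commute with $G$.
\end{description}
\end{dfn}

In \cite{bb} the map \eqref{eq:dynamics} is written $s\circ f$. The \emph{vector dynamics} $f$ is \eqref{eq:dynamics} with $O=\Omega=\Id$, and the \emph{frame dynamics} is $s(R,x,X)=(OR\,\Omega,x,X)$. We do not need to separate them.

\section{The two-frames group and its two rules}\label{sec:group}

We now prove the main theorem. The argument concerns one time step, so we drop the index $n$ until Section~\ref{sec:main}.

\subsection{The group law}

\begin{dfn}[Two-frames group \cite{bb}]
The group $\TFG$ is the set $G\times V\times B$ with the law
\begin{equation}\label{eq:law}
(R_1,x_1,X_1)\bullet(R_2,x_2,X_2)=\bigl(R_1R_2,\;x_1+R_1x_2,\;X_2+R_2^{-1}X_1\bigr).
\end{equation}
\end{dfn}

This is a group. Both bracketings of a product of three states give
\[
\bigl(R_1R_2R_3,\;x_1+R_1x_2+R_1R_2x_3,\;X_3+R_3^{-1}X_2+R_3^{-1}R_2^{-1}X_1\bigr),
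\]
the identity is $(\Id,0,0)$, and $(R,x,X)^{-1}=(R^{-1},-R^{-1}x,-RX)$.

\subsection{Functions of fixed type and of body type}

The law \eqref{eq:law} has one rule for $x$ and another for $X$. Let us consider all the functions of the state that follow one of these rules once their value at $\Id$ is subtracted.

\medskip
\underline{Notation}: Given two states $\chi_1,\chi_2$ and a function $w$ of the state, we write
\[
w_0=w(\Id),\qquad w_1=w(\chi_1),\qquad w_2=w(\chi_2),\qquad w_{12}=w(\chi_1\bullet\chi_2).
\]
In particular $R_0=\Id$ and $R_{12}=R_1R_2$.

\begin{dfn}[Types]\label{def:types}
Let $w$ and $W$ be functions of the state, with values in vector spaces on which $G$ acts linearly. We say that $w$ is of \emph{fixed type}, respectively that $W$ is of \emph{body type}, if for all $\chi_1,\chi_2$:
\begin{align}
\text{fixed type:}\qquad&\boxed{w_{12}=w_1+R_1(w_2-w_0),}\label{eq:fixed}\\
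\text{body type:}\qquad&\boxed{W_{12}=W_2+R_2^{-1}(W_1-W_0).}\label{eq:body}
\end{align}
\end{dfn}

\begin{lem}[Rules for types]\label{lem:types}\leavevmode
\begin{description}
\item[(a)] The coordinate $x$ is of fixed type, $X$ is of body type, and constants are of both types.
\item[(b)] Each type is preserved by sums, and by linear maps that commute with $G$.
\item[(c)] If $w(\chi)=R\,W(\chi)$ for all $\chi$, then $w$ is of fixed type if and only if $W$ is of body type.
\end{description}
\end{lem}

\paragraph{proof}
For $x$ and $X$, (a) restates \eqref{eq:law}, and for constants the differences in \eqref{eq:fixed} and \eqref{eq:body} vanish. For (b), add two instances of a rule, or apply the linear map to both sides. For (c), multiply \eqref{eq:body} by the invertible element $R_{12}=R_1R_2$. It becomes
\[
R_{12}W_{12}=R_1W_1+R_1(R_2W_2-W_0),
\]
which is \eqref{eq:fixed} for $w=RW$. $\blacksquare$

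\medskip
We can now read off the types of the expressions in Def.~\ref{def:system}. By (a), (b) and (H1), their brackets are typed as follows:
\begin{equation}\label{eq:reading}
\underbrace{[\M Fx+d]}_{\text{fixed}}+R\underbrace{[\M CX+U]}_{\text{body}},\qquad
\underbrace{[\M\Phi X+D]}_{\text{body}}+R^{-1}\underbrace{[\M\Gamma x+u]}_{\text{fixed}},\qquad
\underbrace{[\M H^xx]}_{\text{fixed}}+R\underbrace{[\M H^XX+b]}_{\text{body}}.
\end{equation}
By (c) and (b), \emph{the first and third expressions are of fixed type, and the second is of body type}.

\subsection{Natural outputs as group actions}

\begin{thm}\label{thm:output}
Under (H1), the formula
\begin{equation}\label{eq:star}
\chi\star b=\M H^xx+R\,[\M H^XX+b],\qquad b\in\outSpace,
\end{equation}
defines a left action of $\TFG$ on $\outSpace$. Moreover $h^{\mathrm f}(\chi)=\chi\star b$ and $h^{\mathrm b}(\chi)=\chi^{-1}\star b$.
\end{thm}

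\paragraph{proof}
We have $\Id\star b=b$, and $\chi\mapsto\chi\star b$ is of fixed type by \eqref{eq:reading}. Hence
\[
(\chi_1\bullet\chi_2)\star b=\chi_1\star b+R_1(\chi_2\star b-b)=\chi_1\star(\chi_2\star b),
\]
where the last equality holds because $b\mapsto\chi_1\star b$ is affine with linear part $R_1$. So $\star$ is an action. The formula for $h^{\mathrm f}$ is its definition. Solving $\chi\star Y=b$ for $Y$ in \eqref{eq:star} gives $Y=h^{\mathrm b}(\chi)$, so $h^{\mathrm b}(\chi)=\chi^{-1}\star b$. $\blacksquare$

\subsection{Natural dynamics as group affine maps}

\begin{dfn}[Group affine map \cite{iekf,losg}]
A map $\phi:\TFG\to\TFG$ is group affine if, for all $\chi_1,\chi_2$,
\begin{equation}\label{eq:affine}
\phi(\chi_1\bullet\chi_2)=\phi(\chi_1)\bullet\phi(\Id)^{-1}\bullet\phi(\chi_2).
\end{equation}
\end{dfn}

For the maps that concern us, the two vector components of this identity are exactly the two rules of Def.~\ref{def:types}.

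\begin{thm}\label{thm:dynamics}
Let $O,\Omega$ satisfy (H2). A map $\phi(\chi)=(OR\,\Omega,\,w(\chi),\,W(\chi))$ from $\TFG$ to itself is group affine if and only if $w$ is of fixed type and $W$ is of body type. In particular, under (H1) and (H2), the map \eqref{eq:dynamics} is group affine.
\end{thm}

\paragraph{proof}
Put $S_i=OR_i\Omega$. By \eqref{eq:law}, the right-hand side of \eqref{eq:affine} is
\begin{equation}\label{eq:triple}
\begin{pmatrix}S_1\\w_1\\W_1\end{pmatrix}\bullet
\begin{pmatrix}S_0^{-1}\\-S_0^{-1}w_0\\-S_0W_0\end{pmatrix}\bullet
\begin{pmatrix}S_2\\w_2\\W_2\end{pmatrix}
=\begin{pmatrix}
OR_1R_2\,\Omega\\
w_1+OR_1O^{-1}(w_2-w_0)\\
W_2+\Omega^{-1}R_2^{-1}\Omega\,(W_1-W_0)
\end{pmatrix},
\end{equation}
since $S_1S_0^{-1}=OR_1O^{-1}$ and $S_2^{-1}S_0=\Omega^{-1}R_2^{-1}\Omega$. By (H2), $O$ cancels from the second row and $\Omega$ from the third. The left-hand side of \eqref{eq:affine} is $(OR_1R_2\,\Omega,\,w_{12},\,W_{12})$. Thus \eqref{eq:affine} is the pair of equations \eqref{eq:fixed} and \eqref{eq:body}. The last assertion follows from \eqref{eq:reading}. $\blacksquare$

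\subsection{Natural systems as linear observed systems}\label{sec:main}

\begin{dfn}[Linear observed system on a group \cite{losg}]
A system on a group is a linear observed system if it has the form
\begin{equation}\label{eq:losg}
\boxed{\chi_n=\phi_n(\chi_{n-1}),\qquad y_n=\chi_n\star b_n\quad\text{or}\quad Y_n=\chi_n^{-1}\star b_n,}
\end{equation}
where each $\phi_n$ is group affine, $b_n$ is known, and $\star$ is a left action on the output space, which may depend on $n$.
\end{dfn}

Theorems~\ref{thm:output} and~\ref{thm:dynamics}, applied at each time step, give the main theorem.

\begin{thm}[Barrau and Bonnabel]\label{thm:main}
Every natural two-frames system of Def.~\ref{def:system} is a linear observed system on $\TFG$, for the law \eqref{eq:law} and the action \eqref{eq:star}.
\end{thm}

This is \cite[Thm.~6]{bb}. Its ingredients in \cite{bb} are recovered too: Thm.~\ref{thm:output} is Lemma~1 and Theorem~1 there, and Theorems~2 and~3 there are the cases $\phi=f$ and $\phi=s$ of Thm.~\ref{thm:dynamics}.

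\begin{rem}\label{rem:credit}
Rule \eqref{eq:fixed} says that $w-w_0$ is a crossed homomorphism, or $1$-cocycle, of $\TFG$, and \eqref{eq:body} is the right-handed version of this notion. The passage between the two versions is standard. So are the links between cocycles, semidirect products and affine actions, see \cite[Ch.~IV]{brown} and \cite[Sect.~4.2]{marle}. The product $RX$ already appears in the matrix embeddings of \cite[Sect.~7.1]{bb} and \cite{liushen}, as a new coordinate. Here the multiplication by $R$ is applied once to an arbitrary function, and this spares us from transforming the system equations.
\end{rem}

\section{Consequences for observer design}\label{sec:observers}

The error properties stated in \cite[Thms.~7 and~8]{bb} follow from Thm.~\ref{thm:main} by the general argument of \cite{losg}. We include it for completeness.

\begin{dfn}[Invariant observer \cite{losg,bb}]\label{def:observer}
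Let $L_n:\outSpace\to\TFG$ be arbitrary maps. The estimate is propagated by $\hat\chi_{n|n-1}=\phi_n(\hat\chi_{n-1|n-1})$. For fixed-frame and body-frame outputs respectively, it is updated by
\begin{align*}
\hat\chi_{n|n}&=\hat\chi_{n|n-1}\bullet L_n(Z_n),& Z_n&=\hat\chi_{n|n-1}^{-1}\star y_n-b_n,\\
\hat\chi_{n|n}&=L_n(z_n)\bullet\hat\chi_{n|n-1},& z_n&=\hat\chi_{n|n-1}\star Y_n-b_n.
\end{align*}
The corresponding errors are $E_{n|k}=\hat\chi_{n|k}^{-1}\bullet\chi_n$ and $e_{n|k}=\chi_n\bullet\hat\chi_{n|k}^{-1}$, for $k\in\{n-1,n\}$.
\end{dfn}

\begin{thm}\label{thm:error}
For a natural two-frames system and an observer of Def.~\ref{def:observer}, the error evolves independently of the true and estimated trajectories. For fixed-frame and body-frame outputs respectively,
\begin{align*}
E_{n|n-1}&=\phi_n(\Id)^{-1}\bullet\phi_n(E_{n-1|n-1}),&
E_{n|n}&=L_n(E_{n|n-1}\star b_n-b_n)^{-1}\bullet E_{n|n-1},\\
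e_{n|n-1}&=\phi_n(e_{n-1|n-1})\bullet\phi_n(\Id)^{-1},&
e_{n|n}&=e_{n|n-1}\bullet L_n(e_{n|n-1}^{-1}\star b_n-b_n)^{-1}.
\end{align*}
\end{thm}

\paragraph{proof}
For the left column, apply \eqref{eq:affine} to the products $\chi=\hat\chi\bullet E$ and $\chi=e\bullet\hat\chi$ at time $n-1$. For the right column, \eqref{eq:losg} and the action property give $Z_n=E_{n|n-1}\star b_n-b_n$ and $z_n=e_{n|n-1}^{-1}\star b_n-b_n$. It remains to insert the updated estimate in the definition of the error. $\blacksquare$

\begin{rem}[Log-linearity]\label{rem:log}
By \eqref{eq:affine}, both propagation maps in Thm.~\ref{thm:error} are group homomorphisms. Suppose that $G$ is a Lie group acting smoothly on finite-dimensional $V$ and $B$. These homomorphisms are then smooth, and a smooth homomorphism $g$ with differential $\M A$ at the identity satisfies $g(\exp\xi)=\exp(\M A\xi)$ \cite[Prop.~20.8]{lee}. Hence an error $\exp\xi$ propagates exactly to $\exp(\M A\xi)$.
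\end{rem}

\section{Applications}\label{sec:applications}

Nothing in this section is needed for the main theorem. We first apply the method to an example, and then read two more facts from \eqref{eq:triple}.

\subsection{A car with an unknown lever arm}

The planar vehicle of \cite[Sect.~5.3]{bb} has heading $R\in SO(2)$, position $x\in\mathbb R^2$ and antenna lever arm $X\in\mathbb R^2$. Its equations are
\[
\phi(R,x,X)=(R\,\Omega,\;x+RU,\;X),\qquad h^{\mathrm f}(R,x,X)=x+RX.
\]
The odometer input $U$ does not depend on the state, so it is of body type, and $x+RU$ is of fixed type. The lever arm $X$ is of body type. Hypothesis (H2) holds because $SO(2)$ is abelian. Hence $\phi$ is group affine. The output is $\chi\star0$, with $\M H^x$ and $\M H^X$ the identity, and Thm.~\ref{thm:error} applies.

\subsection{The role of the commutation hypothesis}

Formula \eqref{eq:triple} was obtained without using (H2). It therefore shows what happens when (H2) is dropped.

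\begin{prop}
Let $O,\Omega\in G$ be arbitrary.
\begin{description}
\item[(a)] The frame dynamics $(R,x,X)\mapsto(OR\,\Omega,x,X)$ is group affine if and only if (H2) holds.
\item[(b)] If $w:\TFG\to V$ is of fixed type and $W:\TFG\to B$ is of body type, then $\chi\mapsto(OR\,\Omega,\,Ow(\chi),\,\Omega^{-1}W(\chi))$ is group affine.
\end{description}
\end{prop}

\paragraph{proof}
For (a), take $w=x$ and $W=X$ in \eqref{eq:triple} and compare with \eqref{eq:law}. Identity \eqref{eq:affine} becomes $OR_1O^{-1}x_2=R_1x_2$ and $\Omega^{-1}R_2^{-1}\Omega X_1=R_2^{-1}X_1$ for all $\chi_1,\chi_2$, which is (H2). For (b), replace $w$ and $W$ in \eqref{eq:triple} by $Ow$ and $\Omega^{-1}W$. By \eqref{eq:fixed} and \eqref{eq:body}, the last two rows become $Ow_{12}$ and $\Omega^{-1}W_{12}$. $\blacksquare$

\medskip
With $B=\{0\}$ and $w=\M Fx+d$, part (b) is the rotating Earth extension proved separately in \cite[Sect.~8.5]{bb}. Its continuous-time counterpart for $SO(d)$ appears in \cite[Eqs.~(25)--(26)]{liushen}.

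\section{Conclusion}

The law of the two-frames group contains one rule for each frame, and the change of frame exchanges these rules. Natural equations only add vectors expressed in the same frame, so they inherit the rules. The fixed-frame rule gives the action on the outputs and, under (H2), the two rules together are the group affine property. Whether a similar argument shortens the treatment of the multi-frame systems of \cite{liushen} is left for future work.

\end{document}
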